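# Entropy and Mixing Add Up: Nearly Matching Bounds for Estimating Average Convergence in Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolfer and Alquier estimate the β-mixing coefficients and the average-mixing time of a stationary Markov chain from a trajectory whose length is the product of an entropic parameter and a mixing parameter. We show that, for every ergodic chain on a countable space, the product can be replaced with a sum, and we prove a nearly matching lower bound. The lower bound holds for every prescribed stationary profile, with each atom split into eight states, and for every log-convex mixing envelope that decays no faster than $2^{-t/s}$, where $s$ is the lag. Over these classes, we determine the minimax risk of estimating $\beta(s)$ from $n$ observations within a factor $O(\log n)$. For stationary probabilities of order $y^{-\alpha}$ and mixing rate $t^{-b}$, the minimax exponent is $\min\{1/2,\,1-1/\alpha,\,b/(1+b)\}$.

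## 1 Introduction

The coefficient $\beta(s)$ of a stationary Markov chain is the total variation distance between the law $Q^{(s)}$ of two observations taken $s$ steps apart and the product $\pi\otimes\pi$ of their marginals. The average-mixing time $t^\sharp_{\rm mix}(\xi)$ is the first lag at which this distance is at most $\xi$. Wolfer and Alquier (2024) showed that both can be inferred from one trajectory $X_1,\dots,X_n$, even on an infinite state space. With $m=\lfloor (n-1)/s\rfloor$, their Theorem 3.1 states that the plug-in estimator satisfies, for every $p\ge1$,
$$
\mathbb E\big|\widehat\beta(s)-\beta(s)\big|\le 3\sqrt{\frac{(1/2+\mathcal B^{(s)}_p)\,\mathcal J^{(s)}_p}{m}},\tag{1}
$$
where
$$
\mathcal B^{(s)}_p=\sum_{t=0}^{m-1}\beta(st)^{1/p},\qquad \mathcal J^{(s)}_p=\Big(\sum_{x,x'}Q^{(s)}(x,x')^{(1-1/p)/2}\Big)^2 .
$$

Slow mixing and heavy tails compound in (1), since the choice of $p$ that helps one factor hurts the other. On $d$ states, the corresponding trajectory length for the average-mixing time is of order $t_{\rm mix}d^2$. The worst-case mixing time $t_{\rm mix}$, which averaging was meant to avoid, thus returns as a multiplier.

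In this paper, we determine how much of this product is necessary. Each of the two difficulties imposes its own lower bound. Up to logarithms, the sum of the two lower bounds is attained.

### 1.1 Related work

#### 1.1.1 Estimation of mixing parameters

Spectral gaps were estimated from one trajectory by Hsu et al. (2019) and Wolfer and Kontorovich (2024). Estimators of β-mixing coefficients were studied by McDonald et al. (2015), Khaleghi and Lugosi (2023), and Grünewälder and Khaleghi (2024). The average-mixing time appears in Münch and Salez (2023). The best upper bounds we know for estimating it are those of Wolfer and Alquier (2024).

Mixing is known to play a smaller part in learning the transition matrix. It enters the bound of Wolfer and Kontorovich (2021) through an additive term, which is still divided by the minimum stationary probability. It disappears under the loss of Bensimon et al. (2026). Our target depends on $\pi$ as well, and its dependence on mixing cannot be removed.

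#### 1.1.2 Lower bounds

The closest work is that of Judd and Esposito (2026). For a fixed threshold $\xi$ and relative accuracy $\varepsilon=O(1/\log d)$, they show that the average-mixing time requires $\Omega(t_{\rm mix}d^2/(\varepsilon^2\log d))$ observations. They also treat the dependence on $\xi$ and on the confidence, which our lower bound does not. Their chains are finite, with uniform $\pi$ and $t_{\rm mix}\asymp t^\sharp_{\rm mix}$. They leave open whether the factor $(\xi\varepsilon)^{-4}$ in the general ergodic bound of Wolfer and Alquier is loose.

One of our two constructions shares their rare refreshes and checkerboard perturbations. Like theirs, it uses the moment-matching method of Lepski et al. (1999) and Cai and Low (2011). See also Jiao et al. (2018) for non-uniform weights with independent data.

### 1.2 Main contributions

Our rates involve one functional of a nonnegative vector $v$ and one of a sequence $a$:
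$$
\Lambda_m(v)\doteq\sum_z\min\Big\{v(z),\sqrt{v(z)/m}\Big\},\qquad
\Psi_n(a)\doteq\inf_{r\in\mathbb N}\Big\{a(r)+\Big(\frac1n\sum_{t=0}^{r-1}a(t)\Big)^{1/2}\Big\}.
$$
The first describes the $\ell_1$ error of the empirical distribution of $m$ *independent* draws from $v$ (Berend and Kontorovich, 2013). The second, at $a=\beta$, bounds the error of *one* bounded empirical mean along the chain.

#### 1.2.1 A lower bound for every stationary profile

Fix a distribution $\mu$ on a countable set, and a log-convex envelope $\bar\beta$ with $\bar\beta(t)\ge2^{-t/s}$. Consider chains with $\beta\le\bar\beta$ whose stationary distribution splits each atom of $\mu$ into eight. Over these chains, every estimator of $\beta(s)$ has worst-case risk at least
$$
c\,\big(\Lambda_m(\mu\otimes\mu)+\Psi_n(\bar\beta)\big)\big/\log (en).
$$
The same quantity limits the accuracy of estimators of $t^\sharp_{\rm mix}(1/4)$ (Theorem 2.1).

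#### 1.2.2 The sum is attained

For every stationary ergodic chain, the unmodified estimator of Wolfer and Alquier has risk at most $C(\Lambda_m(\pi\otimes\pi)+\Psi_n(\beta))$ (Theorem 3.1). The same theorem gives
$$
\mathbb E\big|\widehat\beta(s)-\beta(s)\big|\le C\sqrt{\frac{s\min\{\mathcal J^{(s)}_\infty,\|\pi\|_{1/2}^2\}+\sum_{t<n}\beta(t)}{n}}.\tag{2}
$$
In the terms of (1), one may take $p=\infty$ for the entropy and $p=1$ for the mixing, and then add the two.

#### 1.2.3 Estimation of the average-mixing time

A median version of the estimator has a similar additive guarantee for $t^\sharp_{\rm mix}$, with $(\xi\varepsilon)^{-2}$ in place of $(\xi\varepsilon)^{-4}$ (Theorem 3.2). This answers the question of Judd and Esposito. On $d$ states, the sufficient length is, up to logarithms,
$$
\big(t^\sharp_{\rm mix}(\xi(1-\varepsilon))\,d^2+t_{\rm mix}\big)\big/(\xi\varepsilon)^2 .
$$

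### 1.3 Notation and setting

The state space $\mathcal X$ is finite or countably infinite, and $\mathbb N=\{1,2,\dots\}$. The transition operator $P$ is ergodic, meaning irreducible, aperiodic and positive recurrent. Trajectories start from its stationary distribution $\pi$. We write $\pi(f)=\sum_x\pi(x)f(x)$, and $\Pi$ for the matrix whose rows all equal $\pi$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

Put $Q^{(s)}(x,x')=\pi(x)P^s(x,x')$ and
$$
G^{(s)}\doteq\min\{Q^{(s)},\pi\otimes\pi\},\qquad \beta(s)\doteq\|Q^{(s)}-\pi\otimes\pi\|_{\rm TV}=1-\sum_{x,x'}G^{(s)}(x,x').
$$
We set $\beta(0)=1$. The sequence $\beta$ is non-increasing and tends to zero (Bradley, 2005). For $f:\mathcal X\to[0,1]$ and $t\ge0$,
$$
\pi\big(|P^tf-\pi(f)|\big)\le\beta(t).\tag{3}
$$
Let $t^\sharp_{\rm mix}(\xi)=\min\{t\in\mathbb N:\beta(t)\le\xi\}$, and let $t_{\rm mix}$ be the first $t\in\mathbb N$ with $\sup_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\le1/4$. Sub-multiplicativity gives $\beta(t)\le2^{-\lfloor t/t_{\rm mix}\rfloor}$, hence $\sum_t\beta(t)\le2t_{\rm mix}$.

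For $s<n$, let $m=\lfloor(n-1)/s\rfloor$, so that $sm\le n\le2sm$. Let $\widehat Q$ be the empirical distribution of the pairs $(X_{1+s(t-1)},X_{1+st})$ for $1\le t\le m$, and let $\widehat\pi$ be its first marginal. The plug-in estimator is
$$
\widehat\beta(s)\doteq\|\widehat Q-\widehat\pi\otimes\widehat\pi\|_{\rm TV},
$$
with $\widehat\beta(s)=0$ for $s\ge n$.

We write $\|v\|_{1/2}=(\sum_z\sqrt{v(z)})^2$, so that $\mathcal J^{(s)}_\infty=\|Q^{(s)}\|_{1/2}$. We use three elementary facts.

- $\Lambda_m(v)\le\sqrt{\|v\|_{1/2}/m}$.
- Merging coordinates cannot increase $\Lambda_m$, by concavity. In particular $\Lambda_m(v)\ge m^{-1/2}$ for a probability vector $v$ and $m\ge1$.
- Dividing the index of $\Lambda$ or $\Psi$ by $K\ge1$ multiplies its value by a factor in $[1,\sqrt K]$.

### 1.4 Outline

Section 2 states the lower bound and Section 3 the upper bounds. Section 4 specializes them to polynomial tails and to finite spaces. The three theorems are proved in the appendix.

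## 2 Limits of estimation from a single trajectory

We prescribe the tail of the stationary distribution and the rate of mixing separately.

**Definition 2.1.** Let $s\in\mathbb N$, and let $\mu$ be a positive probability distribution on a finite or countably infinite set $\mathcal Y$. An *$s$-envelope* is a log-convex sequence $\bar\beta:\mathbb N\cup\{0\}\to(0,1]$ with $\bar\beta(0)=1$, $\bar\beta(1)\ge2^{-1/s}$ and $\bar\beta(t)\to0$. The class $\mathcal C(\mu,\bar\beta,s)$ consists of the ergodic chains on $\mathcal Y\times\{\pm1\}^3$ such that

1. the $\mathcal Y$-marginal of $\pi$ is $\mu$;
2. $\beta(t)\le\bar\beta(t)$ for all $t$;
3. $t^\sharp_{\rm mix}(1/8)\le3s$.

Exponential, sub-exponential and polynomial rates all give $s$-envelopes once their time scale is large enough. Some condition linking $\bar\beta$ to $s$ is needed, because the estimator $0$ has risk at most $\bar\beta(s)$.

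**Theorem 2.1 (Lower bound).** *Let $\bar\beta$ be an $s$-envelope, $n>s$, and $L=1+\log\min\{m,|\mathcal Y|\}$. For a sufficiently small universal constant $c$, put*
$$
\eta\doteq c\left(\frac{\Lambda_{m/L}(\mu\otimes\mu)}{L}+\Delta_n\right),\qquad
\Delta_n\doteq\max_{t\in\mathbb N}\min\Big\{\bar\beta(t),\sqrt{t\bar\beta(t)/n}\Big\}.
$$
*Every test of $\beta(s)<1/4-\eta$ against $\beta(s)>1/4+\eta$ based on $X_1,\dots,X_n$ errs with probability at least $1/4$ on some chain in $\mathcal C(\mu,\bar\beta,s)$. If $\bar\beta$ is geometric, that chain can be chosen with $\sup_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\le\bar\beta(t)$ for all $t$. Moreover, for a universal $c'>0$,*
$$
\eta\ge c'\left(\frac{\Lambda_m(\mu\otimes\mu)}{\log (en)}+\frac{\Psi_n(\bar\beta)}{\sqrt{\log (en)}}\right).\tag{4}
$$

*Proof sketch.* The second term comes from a trap of unknown mass, whose lifetime is given by a tangent to $\log\bar\beta$. For the first term, we tune a lazy chain so that $Q^{(s)}$ equals $\pi\otimes\pi$ on a large block. Perturbations of this block enter $\beta(s)$ through their absolute values, while the trajectory essentially reveals only their low moments. The complete proof is in Section A.1.

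The theorem has two immediate consequences over $\mathcal C(\mu,\bar\beta,s)$.

- Every estimator of $\beta(s)$ has worst-case mean absolute error at least $\eta/4$. To see this, threshold it at $1/4$.
- For $\xi=1/4$ and $\varepsilon\le4\eta$, no estimator lies in
$$
I(\xi,\varepsilon)\doteq\big[t^\sharp_{\rm mix}(\xi(1+\varepsilon)),\,t^\sharp_{\rm mix}(\xi(1-\varepsilon))\big]
$$
with probability above $3/4$ on every chain. Indeed, this interval is contained in $[1,s]$ under one hypothesis and in $(s,\infty)$ under the other.

## 3 Attaining the limits

### 3.1 Estimation of β-mixing coefficients

The proof of (1) controls $\|\widehat\pi-\pi\|_1$, and for this error a product of entropy and mixing does occur (Example 3.1). We use instead that a state $y$ contributes to $1-\beta(1)$ only if it can be entered from a substantial part of the space. Such a state is hit regularly, and its frequency is well estimated even when the chain mixes slowly.

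**Lemma 3.1.** *Let $s=1$ and $y\in\mathcal X$. Suppose that $h:\mathcal X\to[0,1]$ satisfies $P(x,y)\ge h(x)\pi(y)$ for all $x$, and put $g=\pi(h)$. Then*
$$
g\,\mathbb E\big(\pi(y)-\widehat\pi(y)\big)_+\le C\Big(\sqrt{g\pi(y)/m}+\pi(y)\Psi_m(\beta)\Big).
$$

The mixing term carries the weight $\pi(y)$, where a variance bound would give $\sqrt{\pi(y)}$. Summing it over $y$ therefore produces no entropic factor.

**Theorem 3.1 (Mean absolute deviation).** *For every stationary ergodic chain and all $s<n$,*
$$
\mathbb E\big|\widehat\beta(s)-\beta(s)\big|\le C\Big(\Lambda_m(G^{(s)})+m^{-1/2}+\Psi_n(\beta)\Big)\le 2C\Big(\Lambda_m(\pi\otimes\pi)+\Psi_n(\beta)\Big).
$$

For fixed $s$, the right-hand side tends to zero for every ergodic chain. Inequality (2) follows from $G^{(s)}\le Q^{(s)}$, $G^{(s)}\le\pi\otimes\pi$, and the choice $r=n$ in $\Psi_n$, because $\beta(n)\le n^{-1}\sum_{t<n}\beta(t)\le1$.

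**Corollary 3.1 (Minimax risk).** *Let $\mathcal R_n$ be the minimax mean absolute error for $\beta(s)$ over $\mathcal C(\mu,\bar\beta,s)$. For every $\mu$, every $s$-envelope $\bar\beta$ and all $n>s$,*
$$
\frac{c}{\log(en)}\le\frac{\mathcal R_n}{\Lambda_m(\mu\otimes\mu)+\Psi_n(\bar\beta)}\le C .
$$

*Proof.* On this class, $\Psi_n(\beta)\le\Psi_n(\bar\beta)$, and Cauchy–Schwarz gives $\Lambda_m(\pi\otimes\pi)\le8\Lambda_m(\mu\otimes\mu)$. Apply Theorems 2.1 and 3.1. ∎

### 3.2 Estimation of the average-mixing time

Fix $\delta\in(0,1)$, and let $k_s$ be the smallest odd integer that is at least $8\log(4s^2/\delta)$. Cut the trajectory into $2k_s$ consecutive blocks of length $\lfloor n/(2k_s)\rfloor$. Let $\widetilde\beta(s)$ be the median of the plug-in estimates from the $k_s$ odd-numbered blocks, and define
$$
\widetilde t(\xi)\doteq\min\{s\in\mathbb N:\widetilde\beta(s)\le\xi\}.
$$

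**Theorem 3.2.** *There is a universal $c_0>0$ with the following property. Let $\xi,\varepsilon,\delta\in(0,1)$ and consider a stationary ergodic chain. Put $t_\star=t^\sharp_{\rm mix}(\xi(1-\varepsilon))$, $k=k_{t_\star}$ and $N=\lfloor n/(2k)\rfloor$. If*
$$
N\ge t^\sharp_{\rm mix}\Big(\frac{\delta}{2k^2}\Big)\quad\text{and}\quad
\max_{s\le t_\star}\Lambda_{N/t_\star}(G^{(s)})+\sqrt{t_\star/N}+\Psi_N(\beta)\le 2c_0\,\xi\varepsilon,\tag{5}
$$
*then $\widetilde t(\xi)\in I(\xi,\varepsilon)$ with probability at least $1-\delta$. In particular, it suffices that*
$$
n\ge Ck\left(\frac{t_\star\mathcal K+\mathcal B}{\xi^2\varepsilon^2}+t^\sharp_{\rm mix}\Big(\frac{\delta}{2k^2}\Big)\right),\tag{6}
$$
*where*
$$
\mathcal K=\min\Big\{\|\pi\|^2_{1/2},\ \max_{s\le t_\star}\mathcal J^{(s)}_\infty\Big\},\qquad
\mathcal B=\sum_{0\le t<t^\sharp_{\rm mix}(c_0\xi\varepsilon)}\beta(t).
$$

**Remark 3.1.** On $\mathcal C(\mu,\bar\beta,s)$, with $\xi=1/4$ and $\delta=1/5$, the conditions (5) hold whenever
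$$
C\log^3(en)\big(\Lambda_m(\mu\otimes\mu)+\Psi_n(\bar\beta)\big)\le\varepsilon\le1/2.
$$
Indeed, we then have $t_\star\le3s$, $k=O(\log (en))$ and $N\ge n/(4k)$, and the inequality $\beta(N)\le\Psi_N(\beta)$ always holds. The attainable accuracy thus agrees with Theorem 2.1 up to a power of $\log n$.

### 3.3 Comparison with prior results

Three examples explain why Theorem 3.1 needs a different argument from (1).

**Example 3.1 (The stationary distribution need not be learned).** Let $\pi$ be uniform on $d$ states, $P=(1-d^{-2})I+d^{-2}\Pi$, and $n=\lfloor d^{5/2}\rfloor$. On average, the trajectory visits at most $1+\sqrt d$ states, so $\mathbb E\|\widehat\pi-\pi\|_{\rm TV}\to1$ as $d\to\infty$. Yet at this length, (2) gives error $O(d^{-1/4})$ for $\beta(1)$ on *every* $d$-state chain with $t_{\rm mix}=O(d^2)$, including this one.

**Example 3.2 (The entropic term can be infinite at no cost).** Wolfer and Alquier (2024, Section 4) seek conditions under which $\mathcal J^{(s)}_\infty$ is comparable to $\|\pi\|^2_{1/2}$. This can fail at every lag. On $\mathbb N$, put $\pi(x)=3\cdot2^{-3j-2}$ for $2^j\le x<2^{j+1}$. Let $R$ move to a uniform point of the current dyadic block, and let $P=(\Pi+R)/2$. Then $t_{\rm mix}\le2$ and $\|\pi\|_{1/2}<\infty$.

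Since $P^s\ge2^{-s}R$, each block contributes at least $\sqrt{3\cdot 2^{-s-2}}$ to $\sum\sqrt{Q^{(s)}}$. Hence $\mathcal J^{(s)}_p=\infty$ for all $p$ and $s$, and (1) gives nothing. Inequality (2) gives the rate $\sqrt{s/n}$.

**Example 3.3 (The Markov property is needed).** Let $(X_t,X'_t)$ start uniformly on $\{1,\dots,d\}^2$. At each step, redraw the pair with probability $1/d$, and otherwise swap its coordinates. Observe only $X_t$. The mixing coefficients of this process sum to at most $d$, and $X_1,X_2$ are independent.

Take $n=\lfloor d^{5/2}\rfloor$. Summing covariances gives $\mathbb E\|\widehat\pi-\pi\|_1\le d\sqrt{2/n}\to0$. On average, however, only $O(d^{3/2})$ of the $d^2$ pairs appear consecutively. The plug-in estimate of the distance between the law of $(X_1,X_2)$ and $\pi\otimes\pi$ therefore tends to $1$ in probability. The true distance is $0$, and the right-hand side of (2) tends to $0$.

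## 4 Implications for infinite and finite spaces

### 4.1 Polynomial tails and polynomial mixing

**Corollary 4.1.** *Fix $\alpha>1$, $b>0$, $s\in\mathbb N$ and $t_0\ge2bs$. Let $\mu(y)\propto y^{-\alpha}$ on $\mathbb N$, and let $\bar\beta(t)=(1+t/t_0)^{-b}$. Then*
$$
\mathcal R_n=n^{-\gamma+o(1)},\qquad\gamma=\min\Big\{\frac12,\ 1-\frac1\alpha,\ \frac b{1+b}\Big\}.
$$
*If $\gamma<1-1/\alpha$ and $b\ne1$, then $\mathcal R_n\asymp n^{-\gamma}$, with constants depending on the fixed parameters.*

*Proof.* For $0\le\vartheta\le1/2$, we have $\Lambda_m(\mu\otimes\mu)\le m^{-\vartheta}(\sum_y\mu(y)^{1-\vartheta})^2$. The sum is finite when $\vartheta<1-1/\alpha$. Conversely,
$$
\Lambda_m(\mu\otimes\mu)\ge\Lambda_m(\mu)\ge\sum_{y>m^{1/\alpha}}\mu(y)\asymp m^{-(1-1/\alpha)}.
$$
Take $r$ and $t$ of order $n^{1/(1+b)}$ in the definitions of $\Psi_n$ and $\Delta_n$, and also $t=1$ in $\Delta_n$. With $\gamma'=\min\{1/2,b/(1+b)\}$, this gives $\Delta_n=\Omega(n^{-\gamma'})$ and $\Psi_n(\bar\beta)=O(n^{-\gamma'})$. The latter has an extra factor $\sqrt{\log n}$ when $b=1$. Apply Theorem 2.1 and Corollary 3.1. ∎

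The parametric rate therefore holds as soon as $\alpha>2$ and $b>1$. When $\beta(t)\asymp t^{-b}$, inequality (1) gives that rate only if $b>1$ and $\alpha>2b/(b-1)$.

### 4.2 Finite space

**Corollary 4.2.** *Let $d\ge8$, $s\ge1$ and $\tau\ge2s$ be integers. Consider the ergodic chains with at most $d$ states, $t^\sharp_{\rm mix}(1/8)\le3s$ and $t_{\rm mix}\le\tau$. Let $n_\star$ be the least length at which some estimator lies in $I(1/4,\varepsilon)$ with probability at least $4/5$ on all of them. For $\varepsilon\le c/\log d$,*
$$
\frac{c}{\varepsilon^2}\Big(\frac{sd^2}{\log d}+\tau\Big)\le n_\star\le\frac{C\log^2(2s)}{\varepsilon^2}\,(sd^2+\tau).
$$
*The upper bound holds for all $\varepsilon\le1/2$.*

*Proof.* The upper bound follows from (6), with $\mathcal K\le d^2$, $\mathcal B\le2\tau$, $k=O(\log (2s))$ and $t^\sharp_{\rm mix}(u)\le\tau\lceil\log_2(1/u)\rceil$.

For the lower bound, take $\mu$ uniform on $\lfloor d/8\rfloor$ points, $\bar\beta(t)=4^{-t/\tau}$ and $n=\max\{n_\star,s+1\}$. Theorem 2.1 yields
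$$
\varepsilon\ge c'\Big(\min\big\{1/L,\ d/\sqrt{mL}\big\}+\min\big\{1,\sqrt{\tau/n}\big\}\Big),\qquad L\le1+\log d .
$$
In the stated range of $\varepsilon$, neither minimum equals its first argument. Hence $n>\tau\ge s+1$, so that $n=n_\star$. The claim now follows from $n\ge sm$. ∎

## 5 Conclusion

The cost of estimating average convergence has an entropic part, multiplied only by the lag under study, and a mixing part that does not involve the size of the space. Over the classes of Definition 2.1, neither part can be reduced by more than logarithmic factors. We have not closed these logarithmic gaps in general. Our lower bound for the average-mixing time concerns the threshold $1/4$ and constant confidence, and all our results assume a stationary start.

## Appendix A. Proofs

### A.1 Proof of Theorem 2.1

Call a separation *undetectable* if the testing statement holds with it in place of $\eta$. Any smaller separation is then undetectable too.

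By log-convexity, the ratios $\bar\beta(t+1)/\bar\beta(t)$ are non-decreasing. They lie in $[2^{-1/s},1)$, so $\bar\beta(t)\ge2^{-t/s}$. Taking $t=s$ in the definition of $\Delta_n$ gives
$$
\Delta_n\ge 1/(2\sqrt m).\tag{7}
$$
We write states as $x=(y,i,j,\sigma)$.

**Step 1: a trap of unknown mass.** Let $t_1$ attain the maximum in $\Delta_n$, and put
$$
\lambda=\bar\beta(t_1+1)/\bar\beta(t_1),\qquad M=\bar\beta(t_1)\lambda^{-t_1}.
$$
Log-convexity gives $M\lambda^t\le\bar\beta(t)$ for all $t\ge0$. Consequently
$$
\bar\beta(t_1)\le M\le1,\qquad \frac M{1-\lambda}\ge\sum_{t\le t_1}M\lambda^t\ge t_1\bar\beta(t_1).\tag{8}
$$

At every step, redraw $y$ from $\mu$ and $j$ uniformly, independently of everything else. These coordinates affect neither $\beta$ nor the testing problem, so we describe only $(i,\sigma)$.

Under $\pi_p$, let $i=1$ with probability $p$, and let $\sigma$ be an independent fair sign. The kernel $K$ keeps $i$ fixed. If $i=1$, it redraws $\sigma$. If $i=-1$, it keeps $\sigma$ with probability $\omega$ and redraws it otherwise. Then $K$ preserves $\pi_p$, and we set
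$$
P_p=(1-\lambda)\Pi_p+\lambda K .
$$
This chain is ergodic, and $P_p^t-\Pi_p=\lambda^t(K^t-\Pi_p)$. Negative entries of $K^t-\Pi_p$ can occur only when $i\ne i'$, or when $i=i'=-1$ and $\sigma\neq\sigma'$. Summing them against $\pi_p$ gives
$$
\beta_p(t)=\lambda^t(1-p)\Big(2p+\tfrac12(\omega^t-p)_+\Big).
$$

Let $p_0=M/64$, and define $\omega$ by
$$
(\lambda\omega)^s=\frac1{2(1-p_0)}-3p_0\lambda^s .
$$
Since $\lambda^s\ge1/2$, the right-hand side lies in $(1/4,1/2]$. Thus $\omega^s\in(1/4,1]$ and $\beta_{p_0}(s)=1/4$. For $0<p\le M/32$,
$$
\beta_p(t)\le \tfrac{M}{16}\lambda^t+\tfrac12\,2^{-t/s},\qquad
\frac{\partial\beta_p(s)}{\partial p}=\frac{\lambda^s}{2}(3-6p-\omega^s)>\frac14 .
$$
The first inequality gives $\beta_p\le\bar\beta$ and $\beta_p(3s)\le1/8$, so $P_p$ belongs to the class.

Take $p_\pm=p_0\pm h$, where
$$
h=\tfrac18\min\Big\{p_0,\sqrt{p_0/(n(1-\lambda))}\Big\}.
$$
Then $\beta_{p_-}(s)<1/4-h/4$ and $\beta_{p_+}(s)>1/4+h/4$.

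Reveal the times at which the chain draws from $\pi_p$. Their law does not depend on $p$, and their expected number is at most $2\max\{1,n(1-\lambda)\}$. Only these draws depend on $p$. Each contributes relative entropy at most $(2h)^2/(p_-(1-p_-))\le16h^2/p_0$, so the total is at most $1/2$. By Pinsker's inequality, the two trajectory laws are within $1/2$ in total variation. Every test thus errs with probability at least $1/4$ under one of them. By (8), $h\ge\Delta_n/512$, so $c\Delta_n$ is undetectable.

**Step 2: a weighted checkerboard.** We now set $\pi(x)=\mu(y)/8$ and $q=\mu\otimes\mu$. For $\theta\in[-1,1]^{\mathcal Y^2}$, define
$$
R(x,x')=2\pi(x')\mathbf 1\{i=i'\},\qquad E_\theta(x,x')=R(x,x')\,\mathbf 1\{j=-1,\ j'=1\}\,\sigma\sigma'\,\theta_{yy'} .
$$
Let $v=1-2^{-1/s}$, and redefine $\lambda=a^{1/s}$, where $a\in[4/9,1/2]$ will be chosen in Step 5. Both $v$ and $1-\lambda$ are at most $1/s$. Put
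$$
P_\theta=(1-\lambda)\Pi+\lambda\big((1-v)I+v(R+E_\theta)\big).
$$
Summation over signs gives $E_\theta R=RE_\theta=E_\theta\Pi=\Pi E_\theta=0$. The condition on $j,j'$ gives $E_\theta^2=0$. Also $R^2=R$.

It follows that $P_\theta$ is stochastic and ergodic, with stationary distribution $\pi$. Its worst-case distance to stationarity at time $t$ is at most $\lambda^t\le2^{-t/s}$, so it belongs to the class. Furthermore,
$$
P_\theta^s=(1-a)\Pi+\frac a2(I+R)+a\kappa E_\theta,\qquad \kappa=sv(1-v)^{s-1}=\frac s2(2^{1/s}-1)\in\Big[\frac13,\frac12\Big].
$$
Hence $P^s_\theta(x,x')-\pi(x')$ equals $-a\pi(x')$ when $i\ne i'$. When $i=i'$, it equals $\frac a2\mathbf 1\{x=x'\}+a\kappa E_\theta(x,x')$. The matrix $E_\theta$ vanishes on the diagonal, so summing negative parts against $\pi$ yields
$$
\beta_\theta(s)=\frac a2\Big(1+\frac\kappa4W(\theta)\Big),\qquad W(\theta)=\sum_{u\in\mathcal Y^2}q_u|\theta_u|\in[0,1].\tag{9}
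$$

**Step 3: two priors with small variance.** Let $D=\lceil6L\rceil\le7L$, and let
$$
F_D(\phi)=\sum_{|l|<D}(1-|l|/D)\cos (l\phi)\ge0
$$
be the Fejér kernel. Draw an angle $\phi$ with density $F_D(\phi)(1\mp\cos(2D\phi))$ relative to the uniform law. Let $\nu_\pm$ be the law of $U$, defined as $|\sin(\phi/2)|$ times an independent fair sign. The identity
$$
F_D(\phi)\cos(2D\phi)=\sum_{|l|<D}(1-|l|/D)\cos((2D+l)\phi)
$$
involves only frequencies above $D$. Since $U^2=(1-\cos\phi)/2$, both $\nu_\pm$ are probability measures, their moments agree through order $2D+1$, and $\mathbb E_\pm U^2=1/(2D)$.

For $l\ge1$, the uniform mean of $|\sin(\phi/2)|\cos (l\phi)$ is $-c_1/(4l^2-1)$, where $c_1=0.636\ldots$ is the mean of $|\sin|$. Therefore
$$
\mathbb E_+|U|-\mathbb E_-|U|=\sum_{|l|<D}\frac{2c_1(1-|l|/D)}{4(2D+l)^2-1}\ge\frac1{30D}.
$$

Set $\theta_u=\rho_uU_u$, where $\rho_u=\min\{1,\sqrt{L/(mq_u)}\}$ and the $U_u$ are independent, all with law $\nu_+$ or all with law $\nu_-$. Then
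$$
\Gamma\doteq\mathbb E_+W-\mathbb E_-W\ge\frac{\Lambda_{m/L}(q)}{210L},\qquad
\operatorname{Var}_\pm W\le\sum_u\frac{q_u^2\rho_u^2}{2D}\le\frac1{12m}.\tag{10}
$$

**Step 4: the two mixtures are close.** Fix $u=(y,y')$, and fix all other coordinates of $\theta$ in $[-1,1]$. Replace $\theta_u$ by a complex number $z$, and call the resulting matrix $P_z$. Define a complex measure on $\mathcal X^n$ by
$$
\mathbb P_z(x_1,\dots,x_n)=\pi(x_1)\prod_{t=1}^{n-1}P_z(x_t,x_{t+1}).
$$
We claim that
$$
\|\mathbb P_z\|_1\le\exp(mq_u|z|^2).\tag{11}
$$

Let $\mathcal S$ be the set of four states with first coordinate $y$ and $j=-1$. Only the rows in $\mathcal S$ depend on $z$. Each of them has two entries of the form $w\pm w'z$, with $w'=\lambda v\mu(y')/4\le w$. By the parallelogram identity,
$$
|w+w'z|+|w-w'z|\le2\sqrt{w^2+w'^2|z|^2}\le2w+w'|z|^2 .
$$
Put $A=\mu(y')|z|^2/4$. The row sums of the entrywise modulus $|P_z|$ are thus at most $1+vA\mathbf 1_{\mathcal S}$. Transitions into $\mathcal S$ do not depend on $\theta$, and $R(x,\mathcal S)=\pi(\mathcal S)$, so
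$$
|P_z|(x,\mathcal S)\le(1-v)\mathbf 1_{\mathcal S}(x)+2\pi(\mathcal S)/s .
$$
Let $V=1+A\mathbf 1_{\mathcal S}$ and $\zeta=A\pi(\mathcal S)=q_u|z|^2/8$. The last two bounds give
$$
|P_z|V\le V+2\zeta/s\le(1+2\zeta/s)V.
$$
Since $V\ge1$ and $\pi(V)=1+\zeta$, we obtain $\|\mathbb P_z\|_1\le(1+\zeta)(1+2\zeta/s)^{n-1}\le e^{(1+4m)\zeta}$. This proves (11).

Expand the polynomial $\mathbb P_z=\sum_lz^lJ_l$, with $J_l\in\ell_1(\mathcal X^n)$. Cauchy's formula on the circle of radius $r=2\sqrt{L/(mq_u)}$ gives $\|J_l\|_1\le e^{4L}r^{-l}$. Note that $\rho_u/r=\frac12\min\{1,\sqrt{mq_u/L}\}$. By moment matching, changing the law of $U_u$ from $\nu_-$ to $\nu_+$ moves the averaged trajectory law, in $\ell_1$, by at most
$$
2\sum_{l\ge2D+2}\rho_u^l\|J_l\|_1\le e^{4L}4^{-D}\min\{1,mq_u\}.
$$

Now change the coordinates one at a time. The probability of any given path depends on finitely many coordinates, so Fatou's lemma justifies this procedure when $\mathcal Y$ is infinite. We have
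$$
\sum_u\min\{1,mq_u\}\le\min\{m,|\mathcal Y|^2\}\le e^{2L}.
$$
The two mixtures are therefore within $e^{6L}4^{-D}\le(e/4)^6<1/10$ in $\ell_1$, and within $1/20$ in total variation. This holds for every $a\in[4/9,1/2]$.

**Step 5: conclusion.** If $\Gamma<4/\sqrt m$, then (7) and (10) give $\Lambda_{m/L}(q)/L\le C\Delta_n$. Step 1 then proves the testing statement.

Otherwise, let $W_0=(\mathbb E_+W+\mathbb E_-W)/2$, and choose $a=1/(2+\kappa W_0/2)\in[4/9,1/2]$. By (9),
$$
\beta_\theta(s)-\tfrac14=\tfrac{a\kappa}{8}\,(W(\theta)-W_0),\qquad \tfrac{a\kappa}8\ge\tfrac1{54}.
$$
By (10) and Chebyshev's inequality, $|W-\mathbb E_\pm W|<\Gamma/4$ with prior probability at least $11/12$. On that event, $\pm(\beta_\theta(s)-1/4)>\Gamma/216$.

By Step 4, any test gives the wrong answer with probability at least $19/40$ under one of the mixtures. Since $19/40-1/12>1/4$, the separation $\Gamma/216$ is undetectable. Taking the larger of this separation and that of Step 1 proves the testing statement.

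When $\bar\beta$ is geometric, the parameter $\lambda$ of Step 1 is its ratio. Both families then satisfy the asserted worst-case bound.

It remains to prove (4). We have $\Lambda_{m/L}\ge\Lambda_m$ and $L\le\log(en)$. By the definition of $\Delta_n$,
$$
\bar\beta(t)\le\max\{\Delta_n,\ n\Delta_n^2/t\}\qquad(t\ge1).
$$
For $r=\lceil n\Delta_n\rceil\le n$, this gives $\bar\beta(r)\le\Delta_n$ and $\sum_{t<r}\bar\beta(t)\le1+n\Delta_n^2\log(en)$. Using (7), we conclude that $\Psi_n(\bar\beta)\le4\Delta_n\sqrt{\log(en)}$. ∎

### A.2 Two martingale bounds

In this section and the next, $s=1$, so $\widehat\pi$ is the empirical distribution of $X_1,\dots,X_m$. For $y\in\mathcal X$, let
$$
T_y=\min\{t\ge0:X_{1+t}=y\},\qquad F_y(t)=\mathbb P(T_y>t).
$$
We write $\mathbb P_x$ and $\mathbb E_x$ for conditioning on $X_1=x$. The next lemma uses the martingale approximation of Gordin (1969). Its first part is of a classical type (see Rio, 2017).

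**Lemma A.1.**

1. *For $f:\mathcal X\to[0,1]$, $\ \mathbb E|\widehat\pi(f)-\pi(f)|\le3\Psi_m(\beta)$.*
2. *For $y\in\mathcal X$, $\ \mathbb E(1-\widehat\pi(y)/\pi(y))_+\le3\Psi_m(F_y)$.*

*Proof.* Let $H$ be a bounded function with $H\cdot(H-PH)\le|H|$ pointwise. Then
$$
m\,\widehat\pi(H-PH)=H(X_1)-H(X_{m+1})+\sum_{t=1}^m\big(H(X_{t+1})-PH(X_t)\big).
$$
The summands are martingale differences, with variance
$$
\pi(H^2-(PH)^2)\le2\pi(H\cdot(H-PH))\le2\pi(|H|).
$$
With $z=\sqrt{\pi(|H|)/m}$, we obtain
$$
\mathbb E|\widehat\pi(H-PH)|\le\sqrt2\,z+2z^2 .\tag{12}
$$
Both quantities in the lemma are at most $1$. We may therefore assume $z\le1/3$, in which case the bound (12) is at most $3z$. Fix $r\in\mathbb N$.

For part 1, take $H=\sum_{t=0}^{r-1}(P^tf-\pi(f))$. Then $H-PH=f-P^rf$ has modulus at most $1$. By (3), $\pi(|H|)\le\sum_{t<r}\beta(t)$. Apply (12) and (3) to the decomposition
$$
f-\pi(f)=(H-PH)+(P^rf-\pi(f)).
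$$

For part 2, take $H(x)=\mathbb E_x\min\{T_y,r\}\ge0$, so that $\pi(H)=\sum_{t<r}F_y(t)$. Conditioning on the first step gives
$$
(H-PH)(x)=1-\mathbb P_x(T_y>r)-(1+PH(y))\mathbf 1\{x=y\}\le1 .
$$
The left-hand side has $\pi$-mean zero, so $(1+PH(y))\pi(y)\le1$. It follows that
$$
1-\mathbf 1\{x=y\}/\pi(y)\le\mathbb P_x(T_y>r)+(H-PH)(x).
$$
Average this under $\widehat\pi$. The first term on the right has expectation $F_y(r)$, and (12) controls the second.

In both parts, take the infimum over $r$. ∎

### A.3 Proof of Lemma 3.1

Fix $r\in\mathbb N$ and $u>\beta(r)$. Put $S=\sum_{t<r}\beta(t)\ge1$ and $F=F_y$. It suffices to show that
$$
g\,\mathbb E\Big(1-\frac{\widehat\pi(y)}{\pi(y)}\Big)_+\le C\Big(u+\sqrt{\frac Sm}+\sqrt{\frac g{m\pi(y)}}\Big).\tag{13}
$$
This is immediate if $g\le108u$, so assume $g>108u$.

We first bound a quantile of $T_y$. Let $A_t=\sum_{l=1}^th(X_l)$. By the Markov property,
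$$
1\ge\mathbb P(1\le T_y\le t)=\sum_{l=1}^t\mathbb E\big[\mathbf 1\{T_y\ge l\}P(X_l,y)\big]\ge\pi(y)\,\mathbb E\big[\mathbf 1\{T_y>t\}A_t\big].
$$
Split according to whether $A_t\ge tg/2$. The display controls the first case, and Markov's inequality with Lemma A.1(1) controls the second. We get
$$
F(t)\le\frac2{tg\pi(y)}+\frac6g\Big(u+\sqrt{S/t}\Big).
$$
Hence $F(t)\le1/6$ for all
$$
t\ge t_0\doteq\Big\lceil\frac{36}{g\pi(y)}+\frac{108^2S}{g^2}\Big\rceil .
$$

We next pass from the quantile to the tail. If $T_y>3t$, then both $X_1,\dots,X_{t+1}$ and $X_{2t+1},\dots,X_{3t+1}$ avoid $y$. Applying (3) to $f(x)=\mathbb P_x(T_y>t)$ gives
$$
F(3t)\le F(t)^2+\beta(t).
$$
The non-increasing sequence $Z(t)=(F(t)-2u)_+$ therefore satisfies
$$
Z(3t)\le Z(t)/6+(\beta(t)-u)_+\qquad(t\ge t_0).
$$
Since $\sum_t(\beta(t)-u)_+\le S$, we have for every $l\in\mathbb N$
$$
\sum_{t<3l}Z(t)\le3\sum_{t<l}Z(3t)\le3t_0+\frac12\sum_{t<3l}Z(t)+3S .
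$$
Thus $\sum_tZ(t)\le6(t_0+S)$.

Let $r'$ be the first positive integer with $F(r')\le4u$. It exists by recurrence. For $1\le t<r'$ we have $F(t)\le2Z(t)$, so
$$
\Psi_m(F)\le4u+\sqrt{(1+12(t_0+S))/m}.
$$
Finally, $g^2(1+t_0+S)\le C(S+g/\pi(y))$. Lemma A.1(2) now gives (13). ∎

### A.4 Proof of Theorem 3.1

First let $s=1$. We drop superscripts and write
$$
\psi=\Psi_m(\beta)\ge m^{-1/2},\qquad \Omega=\sum G=1-\beta(1),\qquad\widehat\Omega=\sum\min\{\widehat Q,\widehat\pi\otimes\widehat\pi\}=1-\widehat\beta(1).
$$

**Step 1: underestimation of $\Omega$.** Define the weights $w=G/(\pi\otimes\pi)$ and $\varphi=G/Q$, with $0/0=0$. Both take values in $[0,1]$. Put $\widetilde G(x,y)=\widehat\pi(x)G(x,y)/\pi(x)$. Then
$$
\widehat\Omega\ge\sum\min\{\varphi\widehat Q,\ w\,\widehat\pi\otimes\widehat\pi\}
\ge\sum\widetilde G-\sum(\widetilde G-\varphi\widehat Q)_+-\sum(\widetilde G-w\,\widehat\pi\otimes\widehat\pi)_+ .\tag{14}
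$$
We treat the three sums on the right in turn.

The first is $\widehat\pi(f)$, where $f(x)=\sum_yG(x,y)/\pi(x)\in[0,1]$ and $\pi(f)=\Omega$. By Lemma A.1(1), its expected distance from $\Omega$ is at most $3\psi$.

For the second, observe that
$$
(\widetilde G-\varphi\widehat Q)(x,y)=\frac{\varphi(x,y)}m\sum_{t=1}^m\mathbf 1\{X_t=x\}\big(P(x,y)-\mathbf 1\{X_{t+1}=y\}\big).
$$
This is a sum of martingale differences, with second moment at most $\varphi(x,y)^2Q(x,y)/m\le G(x,y)/m$. Its positive part also has mean at most $\mathbb E\widetilde G(x,y)=G(x,y)$. The second sum thus has expectation at most $\Lambda_m(G)$.

For the third, put $h_y=w(\cdot,y)$ and $g_y=\pi(h_y)$. The sum equals
$$
\sum_y\widehat\pi(h_y)\big(\pi(y)-\widehat\pi(y)\big)_+\le\sum_yg_y\big(\pi(y)-\widehat\pi(y)\big)_++\sum_y\pi(y)\,|\widehat\pi(h_y)-g_y| .
$$
The last term has expectation at most $3\psi$. Since $G\le Q$, we have $P(x,y)\ge h_y(x)\pi(y)$, so Lemma 3.1 applies. Let $G_2(y)=g_y\pi(y)=\sum_xG(x,y)$. The lemma and the trivial bound $G_2(y)$ give
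$$
g_y\,\mathbb E\big(\pi(y)-\widehat\pi(y)\big)_+\le C\min\Big\{G_2(y),\sqrt{G_2(y)/m}\Big\}+C\pi(y)\psi .
$$
Sum over $y$ and use $\Lambda_m(G_2)\le\Lambda_m(G)$. From (14), we obtain
$$
\mathbb E(\Omega-\widehat\Omega)_+\le C(\Lambda_m(G)+\psi).
$$

**Step 2: overestimation of $\Omega$.** Let $A=\{(x,y):Q(x,y)\le\pi(x)\pi(y)\}$, with sections $A_x=\{y:(x,y)\in A\}$. We have $\Omega=Q(A)+(\pi\otimes\pi)(A^c)$, while $\widehat\Omega\le\widehat Q(A)+(\widehat\pi\otimes\widehat\pi)(A^c)$. Therefore
$$
\widehat\Omega-\Omega\le|(\widehat Q-Q)(A)|+|((\widehat\pi-\pi)\otimes\pi)(A)|+\frac1m\sum_{t=1}^m|(\widehat\pi-\pi)(A_{X_t})| .\tag{15}
$$
The variable $\widehat Q(A)$ differs from the empirical mean of $x\mapsto P(x,A_x)$ by an average of $m$ martingale differences bounded by $1$. The first term of (15) thus has expectation at most $m^{-1/2}+3\psi\le4\psi$. The second has expectation at most $3\psi$, by Lemma A.1(1).

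For the third, fix $t$ and $k\in\mathbb N$. Split the sum
$$
m(\widehat\pi-\pi)(A_{X_t})=\sum_{l=1}^m\big(\mathbf 1\{X_l\in A_{X_t}\}-\pi(A_{X_t})\big)
$$
into the ranges $l\le t-k$, $|l-t|<k$ and $l\ge t+k$. The middle range contributes at most $2k$ in absolute value.

By the Markov property, the joint law of $X_t$ and either outer stretch is within $\beta(k)$ of the product of its marginals in total variation. Under the product law, Lemma A.1(1) applies conditionally on $X_t$. Since $l\Psi_l(\beta)$ is non-decreasing in $l$, each outer sum has expected modulus at most $m\beta(k)+3m\psi$. Hence
$$
\mathbb E|(\widehat\pi-\pi)(A_{X_t})|\le6\psi+2\big(\beta(k)+k/m\big).
$$
Given $r$, put $S=\sum_{l<r}\beta(l)$ and choose $k=\lceil\sqrt{mS}\rceil$. Monotonicity gives $\beta(k)\le\max\{\beta(r),S/k\}$, and so
$$
\beta(k)+k/m\le\beta(r)+3\sqrt{S/m}.
$$
Taking the infimum over $r$ bounds the expectation of the third term by $12\psi$. Altogether, $\mathbb E(\widehat\Omega-\Omega)_+\le19\psi$.

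**Step 3: general lag.** Apply Steps 1 and 2 to the ergodic operator $P^s$, whose coefficients are $\beta(st)$. Given $r$, let $r'=\lceil r/s\rceil$. Then
$$
\beta(sr')\le\beta(r),\qquad \sum_{t<r'}\beta(st)\le1+\frac1s\sum_{t<r}\beta(t).
$$
Since $n\le2sm$, it follows that $\Psi_m(\beta(s\,\cdot))\le m^{-1/2}+\sqrt2\,\Psi_n(\beta)$. This proves the first inequality of the theorem. The second holds because $\Lambda_m(G^{(s)})$ and $m^{-1/2}$ are each at most $\Lambda_m(\pi\otimes\pi)$. ∎

### A.5 Proof of Theorem 3.2

For $c_0$ small enough, (5) implies $N>t_\star$. At each lag $s\le t_\star$, the blocks have length at least $N$ and supply at least $N/(2t_\star)$ pairs. Theorem 3.1 and (5) then bound the mean absolute error of each block estimate by $\xi\varepsilon/4$. So each block errs by more than $\xi\varepsilon$ with probability at most $1/4$.

If the odd blocks were independent, Hoeffding's inequality would give
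$$
\mathbb P\big(|\widetilde\beta(s)-\beta(s)|>\xi\varepsilon\big)\le e^{-k_s/8}\le\frac{\delta}{4s^2}.
$$
These bounds sum to at most $\delta/2$.

Lags with the same value of $k_s$ use the same blocks, so at most $k$ partitions are involved. For each partition, decouple the odd blocks one after another, as in Yu (1994). Each decoupling costs at most $\beta(N)$ in total variation, by the Markov property. The total cost is at most $k^2\beta(N)\le\delta/2$.

With probability at least $1-\delta$, we therefore have $|\widetilde\beta(s)-\beta(s)|\le\xi\varepsilon$ for all $s\le t_\star$. On this event $\widetilde\beta(t_\star)\le\xi$, so $\widetilde t(\xi)\le t_\star$. In turn $\beta(\widetilde t(\xi))\le\xi(1+\varepsilon)$, which proves $\widetilde t(\xi)\in I(\xi,\varepsilon)$.

Finally, take $r=t^\sharp_{\rm mix}(c_0\xi\varepsilon)$ in $\Psi_N$. The left-hand side of the second condition in (5) is then at most
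$$
2\sqrt{t_\star\mathcal K/N}+c_0\xi\varepsilon+\sqrt{\mathcal B/N}.
$$
Hence (6) implies (5). ∎
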